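# Optimal control with rigorous constraint satisfaction in time polylogarithmic in the number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a linear continuous-time system whose polytopic state and input constraints must hold at all times. For every fixed plant and convex quadratic cost, we show that the problem can be solved to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$. The output describes a sampled input that also satisfies the constraints between the sampling instants, and the running time is polylogarithmic in the number of samples. Nothing is assumed about the optimal control, which may be singular or switch infinitely often. The proof rests on a polylogarithmic bound for the number of significant switches of a passive complementarity system.

## 1 Introduction and Problem Statement

Let the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0\in\mathbb R^n \tag{1}$$
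be subject to the constraints
$$Hx(t)+Fu(t)\le\mathbf 1\qquad\text{for all }t\in[0,1]. \tag{2}$$
These inequalities are assumed to define a compact polytope $\mathcal Z$, for instance a product $\mathcal X\times\mathcal U$, whose projection contains $x_0$. Time is scaled so that the horizon is $1$. A digital controller holds $u$ constant on each of $N$ intervals of length $1/N$.

Imposing (2) at the sampling instants does not exclude violations in between. Adapted constraints that exclude them are constructed in [2, 3]. To support such constructions, Schulze Darup [1] verifies (2) for a *given* input by bisecting time until the trajectory is easy to bound on every segment. We ask whether bisection can also solve the underlying design problem. That is, we want to *choose* an input that satisfies (2) and minimizes
$$V(u)=\int_0^1 f(x(t),u(t))\,dt+f_1(x(1)), \tag{3}$$
where $f$ and $f_1$ are convex polynomials of degree at most two. This covers the constrained linear-quadratic regulator, singular costs, and continuous linear programs with constant data and bounded variables. The data $A,B,H,F,f,f_1$ are rational and fixed, and we call them the *plant*.

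Uniform discretization converges at an algebraic rate under regularity assumptions [4], so it needs a power of $1/\epsilon$ variables. Adaptive grids [5], Newton methods in function space [6] and polynomial parametrizations [7] have also been developed. For separated continuous linear programs, there are approximation schemes polynomial in $1/\epsilon$ [8] and a simplex method [9].

The obstacle to fast convergence in general is that the optimal control need not consist of finitely many smooth arcs. Switches can accumulate [10, 11], even for a chain of integrators with box constraints [12]. Regularization of such chattering yields polynomial rates under controllability assumptions [13], and theorems that exclude it need nondegeneracy [14]. To our knowledge, no algorithm polynomial in $\log(1/\epsilon)$ was known for (1)–(3).

Our main result, Theorem 10, provides one. For every $N\ge C/\epsilon$, it takes $(\log N)^{O(n)}$ bit operations to describe a sampled input that satisfies (2) exactly. Its cost exceeds by at most $\epsilon$ that of every measurable input satisfying (2) with margin $\epsilon$. If no such input exists, the algorithm may report this instead.

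The argument starts from a classical observation: in a convex linear problem, periodic operation never beats a steady state (cf. the frequency-domain test in [15]). Hence an optimal state and costate cannot return to an earlier value across a switch. We show that they cannot even return approximately, where finitely many affine functions of them are compared in *relative* error. These functions have only polylogarithmically many distinguishable values, and this bounds the number of switches.

Section 2 collects the tools. Section 3 contains the switching bound, the algorithm and its analysis. Section 4 gives examples, and Section 5 concludes.

## 2 Notation and Preliminaries

The letters $C,c>0$ denote constants that depend only on the plant and may change from line to line. Vector inequalities are componentwise, and $D=d/dt$. An interval $I$ has length $|I|$, and $\alpha I$ is the concentric interval of length $\alpha|I|$.

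We fix an even probability density $\phi$ on $[-1,1]$ that is nonincreasing in $|t|$, and set $\phi_r=r^{-1}\phi(\cdot/r)$ and $\chi(t)=\int_{-\infty}^t\phi$. We also fix a function $\vartheta$ that is supported in $[-1,1]$ and equals $1$ near $0$. Building these functions from $\exp(-1/(1-t^2))$, we may assume that their $j$-th derivatives are bounded by $C^{j+1}j!^2$.

Suppose that a fixed number of nonnegative integrable functions is given on $I$. We call $t\in I$ *regular* if the mean of each function over every subinterval containing $t$ is at most $C$ times its mean over $I$. By the Hardy–Littlewood maximal inequality, $C$ can be chosen so that the remaining points have measure at most $|I|/1000$.

**Lemma 1** ([16, Ch. III, Thm. 1.4]). *Let $\mathcal K$ be a nonempty closed bounded convex subset of a Hilbert space, and let $g$ be a continuous monotone map on that space. Then some $v\in\mathcal K$ satisfies $\langle g(v),v'-v\rangle\ge0$ for all $v'\in\mathcal K$.*

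**Theorem 2** ([17, Cor. 4.2.7]). *Let a convex body contain a ball of radius $2^{-b}$, lie within distance $2^b$ of the origin, and have a weak separation oracle. Then a rational linear function can be maximized over it, up to an error $2^{-b}$ in value and in distance to the body, in oracle time polynomial in $b$, the dimension and the size of the objective.*

The optimality conditions of (1)–(3) will take the form
$$\dot\xi=\mathcal A\xi+\mathcal B\mu+\alpha,\qquad s=\mathcal C\xi+\mathcal D\mu+\alpha', \tag{4}$$
with $\xi\in\mathbb R^\nu$, $s,\mu\in\mathbb R^d$ and constant offsets $\alpha,\alpha'$. We assume throughout that $G(z)=\mathcal C(z-\mathcal A)^{-1}\mathcal B+\mathcal D$ satisfies
$$G(i\omega)+G(i\omega)^*\succeq0 \tag{5}$$
for all real $\omega$ where it is defined. This is passivity without any stability requirement.

A *trajectory* is a bounded measurable function $w=(s,\mu)$ with values in $\mathbb R^{2d}$ that solves (4) for some $\xi$ and some offsets. Our constants never depend on the offsets. We write $\bar k$ for the index complementary to $k$, so that $\{w_k,w_{\bar k}\}=\{s_i,\mu_i\}$ for some $i$.

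The components of $w$ may differ enormously in size. We therefore choose which of them act as inputs by the familiar maximum-volume rule (see, e.g., [18]).

**Lemma 3.** *There are a polynomial $q$ of degree $n_0\geq1$ with $q(0)=0$, a family of index sets $\mathcal I\subset\{1,\dots,2d\}$ called bases, and polynomial matrices $P^0_{\mathcal I},P_{\mathcal I}$ with the following properties.*

*(a) Every trajectory satisfies $q(D)(\xi,w)=(P^0_{\mathcal I},P_{\mathcal I})(D)\,w_{\mathcal I}$ in the sense of distributions.*

*(b) For smooth $\varphi$, the function $(P^0_{\mathcal I},P_{\mathcal I})(D)\varphi$ solves (4) with zero offsets. If $q(i\omega)\ne0$, every vector $(s,\mu)$ in the range of $P_{\mathcal I}(i\omega)$ has $\operatorname{Re}s^*\mu\ge0$.*

*(c) For all $\sigma\in\mathbb R^{2d}_{>0}$ and $r\in(0,1]$, some basis is adapted to $(\sigma,r)$. This means that $r^{n_0-j}\sigma_l\le\sigma_k$ whenever $z^j$ occurs in the entry $(k,l)$ of $P_{\mathcal I}$.*

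*Proof.* Let $\pi=\det(z-\mathcal A)$, $M^0=\operatorname{adj}(z-\mathcal A)\mathcal B$ and $M=\pi\binom{G}{\mathrm{Id}}$. Call a set $\mathcal I$ of $d$ rows a basis if $\pi_{\mathcal I}=\det M_{\mathcal I}\ne0$. Put
$$q=z\,\pi\prod_{\mathcal I}\pi_{\mathcal I},\qquad P^0_{\mathcal I}=qM^0M_{\mathcal I}^{-1},\qquad P_{\mathcal I}=qMM_{\mathcal I}^{-1}.$$
These matrices are polynomial and divisible by $z\pi$. Part (b) follows from the definitions and (5).

Differentiation removes the offsets, so $D\pi(D)(\xi,w)=(M^0,M)(D)D\mu$. Applying $(P^0_{\mathcal I},P_{\mathcal I})/(z\pi)$ to the rows $\mathcal I$ of this identity gives (a).

By Cramer's rule, a nonzero entry $(k,l)$ of $P_{\mathcal I}$ equals $\pm q\,\pi_{\mathcal I-l+k}/\pi_{\mathcal I}$. Hence a basis maximizing $r^{-\deg\pi_{\mathcal I}}/\prod_{l\in\mathcal I}\sigma_l$ satisfies (c). ∎

For a fixed basis, write the equation $q(D)w-P_{\mathcal I}(D)w_{\mathcal I}=0$ as $\sum_jS_jD^jw=0$. Its *boundary terms* are
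$$\zeta_j=\sum_{i>j}S_iD^{i-j-1}w,\qquad j\ge0.$$
This is the shift-and-cut construction of [19]. Only finitely many $\zeta_j$ are nonzero.

**Lemma 4.** *The $\zeta_j$ are continuous, and every smooth scalar function $\varphi$ satisfies*
$$\int_{t_1}^{t_2}\sum_j(-1)^j\varphi^{(j)}S_jw\,dt=-\Big[\sum_j(-1)^j\varphi^{(j)}\zeta_j\Big]_{t_1}^{t_2}. \tag{6}$$
*Along a trajectory, $\zeta_j(t)$ is a fixed affine function of $\xi(t)$. If the basis is adapted to $(\sigma,r)$ and $\int|w_l|\le\sigma_l$ for all $l$ on an interval of length $r$ with endpoint $t$, then*
$$|\zeta_{j,k}(t)|\le Cr^{j-n_0}\sigma_k. \tag{7}$$

*Proof.* With $\zeta_{-1}=0$, we have $\dot\zeta_j=\zeta_{j-1}-S_jw$. This gives absolute continuity and (6).

Suppose that the offsets are zero and $\xi(t)=0$. The trajectory can then be continued by zero to the left of $t$, so $\zeta_j(t)=0$. Thus $\zeta_j$ is a linear function of $\xi$ for zero offsets. In general, apply this to the difference of two time shifts of the trajectory.

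For (7), insert $\varphi(t')=(t'-t)^j\vartheta((t'-t)/r)$ into (6) and use Lemma 3(c). ∎

## 3 Rigorous Solution via Adaptive Bisection

Listing $N$ input values would take time $N$, so the output must be compressed.

**Definition 1.** Let $V_\epsilon^*\in\mathbb R\cup\{\infty\}$ be the infimum of $V$ over all measurable inputs with $Hx+Fu\le(1-\epsilon)\mathbf 1$. A piecewise polynomial $u$ is an *$\epsilon$-optimal solution for $N$ samples* if holding its mean on each sampling interval gives an input that satisfies (2) and costs at most $V_\epsilon^*+\epsilon$.

If some input satisfies (2) with margin $\epsilon_0\ge\epsilon$, then convexity gives $V_\epsilon^*\le V_0^*+C\epsilon/\epsilon_0$. Such a solution is therefore close to the true optimum.

### 3.1 Counting switches

For a nonnegative trajectory and an interval $J$, put
$$E(J)=\frac1{|J|}\Big(\int_Js\Big)^T\Big(\int_J\mu\Big).$$
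If $s^T\mu=0$, then $E(J)>0$ exactly when a slack and its multiplier are both positive on parts of $J$. Thus $E(J)$ measures the strength of the switching in $J$.

Fix a power of two $\tau_0\le1/4$ such that all roots of $q$ have modulus at most $1/(2\tau_0)$. We close an interval $[t_1,t_2]$ of length $\tau\le\tau_0$ to a circle. The identified endpoints are called $0$, and $|t|$ is the distance from $0$. The Poisson kernel $\Pi_\rho$ of the circle is the periodization of $\rho/(\pi(\rho^2+t^2))$. It has Fourier coefficients $e^{-\rho|\omega|}$ and is comparable to $\rho/(\rho^2+|t|^2)$ for $\rho\le\tau$.

**Lemma 5.** *Let $w\ge0$ be a trajectory on $[t_1,t_2]$. For each $r\in\{\tau,\tau/2,\tau/4,\dots\}$, let a basis and a vector $\eta(r)$ be given such that the boundary terms of this basis satisfy*
$$|\zeta_{j,k}(t_1)-\zeta_{j,k}(t_2)|\le r^{j-n_0}\eta_k(r)\qquad\text{for all }j,k.$$
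*Then, for $0<\rho\le\tau$ and with all integrals taken on the circle,*
$$\frac1\rho\iint_{|t-t'|\le\rho}s(t)^T\mu(t')\le C\int s^T\mu+C\sum_r\min\Big\{1,\frac\rho r\Big\}\sum_k\eta_k(r)\Big(\int\Pi_rw_{\bar k}+\frac{\eta_{\bar k}(r)}r\Big). \tag{8}$$

*Proof.* For $\omega\in\frac{2\pi}\tau\mathbb Z$, let $\hat w(\omega)=\int_{t_1}^{t_2}w(t)e^{-i\omega(t-t_1)}dt$. Parseval's identity gives
$$\int s^T\mu-\int(\Pi_\rho*s)^T\mu=\frac1\tau\sum_{\omega\ne0}(1-e^{-\rho|\omega|})\operatorname{Re}\hat s^*\hat\mu. \tag{9}$$
Choose a smooth $\psi\ge0$ supported in $1\le|\omega|\le4$ such that $\sum_r\psi(r\omega)=1$ for $|\omega|\ge2/\tau$. Using the basis that belongs to $r$, put
$$e^r(\omega)=\frac1{q(i\omega)}\sum_j(i\omega)^j\big(\zeta_j(t_1)-\zeta_j(t_2)\big),\qquad|\omega|\ge1/r .$$
By (6) with $\varphi=e^{-i\omega(t-t_1)}$, the vector $\hat w-e^r$ lies in the range of $P_{\mathcal I}(i\omega)$. Lemma 3(b) therefore gives
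$$\operatorname{Re}\hat s^*\hat\mu\ge\operatorname{Re}\sum_k\overline{e^r_k}\,\hat w_{\bar k}-\sum_k|e^r_k||e^r_{\bar k}|. \tag{10}$$
We multiply (10) by $\tau^{-1}\psi(r\omega)(1-e^{-\rho|\omega|})\ge0$ and sum over $\omega$.

As a function of a real variable, $\psi(r\omega)(1-e^{-\rho|\omega|})e_k^r(\omega)$ is supported in $|\omega|\le4/r$. For $j\le2$, its $j$-th derivative is bounded by $Cr^j\min\{1,\rho/r\}\eta_k(r)$. By two integrations by parts and Poisson summation, the periodic function with these Fourier coefficients is bounded by $C\min\{1,\rho/r\}\eta_k(r)\Pi_r$. This controls the first sum in (10). For the second sum, only $C\tau/r$ frequencies contribute.

Summing over $r$ shows that (9) is at least the negative of the last term in (8). Finally, $\Pi_\rho\ge c/\rho$ for $|t|\le\rho$. ∎

We use Lemma 5 twice. The first application shows that $E$ decays under bisection until it reaches the size of $\int s^T\mu$.

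**Proposition 6.** *Let $w\ge0$ be a trajectory on $2I$, where $|I|\le\tau_0/2$, and let $\int_{2I}w_k\le a_k$ with $a_k>0$. Then, for $0<\rho\le|I|$,*
$$\frac1\rho\iint_{t,t'\in\frac32I,\ |t-t'|\le\rho}s(t)^T\mu(t')\le C\int_{2I}s^T\mu+C\sqrt{\frac\rho{|I|}}\,\max_k\frac{a_ka_{\bar k}}{|I|}.$$

*Proof.* Choose regular points $t_1,t_2$ of $2I$ with $\frac32I\subset[t_1,t_2]$. Regularity gives $\int\Pi_rw_k\le Ca_k/|I|$. By (7), it also allows the choice $\eta_k(r)=Cra_k/|I|$, with a basis adapted to $(a,r)$. Now use (8) and $\sum_r\min\{r,\rho\}\le C\sqrt{\rho|I|}$. ∎

The second application is the structural result behind the algorithm.

**Theorem 7.** *There is a constant $C_1$, depending only on the matrices in (4), with the following property. Let $\lambda\ge2$ and $\Gamma\ge2^{-\lambda}$. Let $w$ be a trajectory on $[0,1]$ with $0\le w\le2^\lambda$ and $\int s^T\mu\le\Gamma$. Then any family of non-overlapping intervals with $E(J)>C_1\Gamma$ has at most $C_1\lambda^{2\nu}$ members.*

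*Proof.* Add $2^{-2\lambda}$ to every component of $w$. This changes only the offsets, does not decrease $E$, and leaves $\int s^T\mu\le C\Gamma$.

Let $\theta=c_2/\lambda$ and $\varepsilon=\theta\,2^{-C_2\lambda}$, with $c_2$ small and $C_2$ large. By (7), all boundary terms are bounded by $C2^\lambda$; the proof of (7) gives this crude bound for every basis. For each basis and each $j,k$, consider the hyperplanes in $\mathbb R^\nu$ on which the affine function $\zeta_{j,k}$ equals $\pm\varepsilon(1+\theta)^i$, for all $i\ge0$ up to that bound. There are $O(\lambda^2)$ hyperplanes, so their arrangement has $O(\lambda^{2\nu})$ faces.

Suppose the family is larger than claimed. Then two left endpoints $t_1<t_2$ satisfy $t_2-t_1\le\tau_0$ and have $\xi(t_1),\xi(t_2)$ in the same face. Hence, for every basis,
$$|\zeta_{j,k}(t_1)-\zeta_{j,k}(t_2)|\le\theta|\zeta_{j,k}(t_1)|+2\varepsilon. \tag{11}$$
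The interval $[t_1,t_2]$ contains a member of the family. Close it to a circle, and let $E^*<\infty$ be the supremum of $E$ over all arcs. It suffices to show that $E^*\le C\Gamma$.

Put $\sigma_k(r)=\int_{|t|\le r}w_k$, so that $\sigma_k(r)\sigma_{\bar k}(r)\le2rE^*$.

First let $r\ge2^{-3\lambda}$, and take a basis adapted to $(\sigma(r),r)$. Since $\sigma_k(r)\ge2^{-5\lambda}$, a large $C_2$ ensures $\varepsilon\le\theta r^{j-n_0}\sigma_k(r)$ for all relevant $j$. By (7) and (11), we may take $\eta_k(r)=C\theta\sigma_k(r)$. Summing over the scales $R=r,2r,\dots,\tau$ gives
$$\sigma_k(r)\int\Pi_rw_{\bar k}\le C\sum_R\frac r{R^2}\,\sigma_k(R)\sigma_{\bar k}(R)\le CE^*.$$
Each of these at most $3\lambda$ values of $r$ thus contributes at most $C\theta E^*$ to (8).

For $r<2^{-3\lambda}$, take a basis adapted to $(\mathbf 1,r)$. Then (7) allows $\eta_k(r)=Cr2^\lambda$. Together, these scales contribute at most $C2^{-3\lambda}4^\lambda\le C\Gamma$.

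The left side of (8) is at least $E(J)$ for every arc $J$ of length $\rho$. Therefore
$$E^*\le C\Gamma+C\lambda\theta E^*,$$
and the last term is at most $E^*/2$ for small $c_2$. ∎

In particular, suppose that $s^T\mu=0$ and $0\le w\le1$. Then the $k$-th largest value of $E$ in any non-overlapping family is at most $C\exp(-ck^{1/(2\nu)})$. Switches may accumulate, but their strength decays at least at this rate.

### 3.2 Primal-dual pairs

From now on, $N$ is larger than a constant, $L=\lceil\log_2N\rceil$, and $K$ is the least power of two with $K\ge L^{20n}$. Choose an integer $\bar u\ge1$ such that $|u_i|\le\bar u$ on $\mathcal Z$. We consider the convex-concave function
$$\mathcal L(u,y)=V(u)+\int_0^1y^T\big(Hx+Fu-(1-\epsilon)\mathbf 1\big)\,dt$$
for $v=(u,y)$ in the box $[\underline v,\overline v]$ given by $|u_i|\le\bar u$ and $0\le y_i\le N^2$. The map $g=(\nabla_u\mathcal L,-\nabla_y\mathcal L)$ is affine, continuous and monotone on the space of square-integrable functions. Explicitly,
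$$g(v)=\binom{\nabla_uf+F^Ty+B^Tp}{(1-\epsilon)\mathbf 1-Hx-Fu},\qquad -\dot p=A^Tp+\nabla_xf+H^Ty,\qquad p(1)=\nabla f_1(x(1)).$$
With an auxiliary function $\gamma$ of the same dimension as $v$, set
$$\xi=(x,p),\qquad\mu=(v-\underline v,\ \gamma),\qquad s=(g(v)+\gamma,\ \overline v-v).$$
This is a system (4) with $\nu=2n$, whose matrices depend only on the plant. Let $Y=\binom{(i\omega-A)^{-1}B}{\mathrm{Id}}$. The only nonzero block of $G(i\omega)+G(i\omega)^*$ is the diagonal block $2Y^*\nabla^2f\,Y$, so (5) holds.

A *pair* is a nonnegative trajectory of this system on $[0,1]$ that satisfies the conditions on $x(0)$ and $p(1)$. Its *gap* is
$$\int s^T\mu=\int g(v)^T(v-\underline v)+\gamma^T(\overline v-\underline v),$$
which is convex in $\mu$. Let $\mathcal O(\Gamma)$ be the convex set of pairs with gap at most $\Gamma$. Lemma 1, with $\gamma$ the negative part of $g(v)$, shows that $\mathcal O(0)\ne\emptyset$. For $w\in\mathcal O(\Gamma)$ and $v'=(u',y')$ in the box,
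$$\mathcal L(u,y')-\mathcal L(u',y)\le\int g(v)^T(v-v')\le\Gamma. \tag{12}$$

For $\Gamma>0$ and $2I\subset[0,1]$, define
$$a_k(I,\Gamma)=\sup_{w\in\mathcal O(\Gamma)}\int_{2I}w_k,\qquad\mathcal E(I,\Gamma)=\max_k\frac{a_k(I,\Gamma)\,a_{\bar k}(I,\Gamma)}{|I|}.$$
Convex combinations with a pair from $\mathcal O(0)$ show that $a_k>0$ and that $a_k(I,\beta\Gamma)\le\beta a_k(I,\Gamma)$ for $\beta\ge1$.

On the box, $\xi$, $\dot\xi$ and $g$ are bounded by $CN^2\le N^3$. Of two complementary components of a pair, one is a box slack, bounded by $\Delta_i=\overline v_i-\underline v_i\in[1,N^2]$. The other is $\gamma_i$ or $g_i+\gamma_i$, and it is bounded by $N^3+s^T\mu/\Delta_i$. Hence, with $\Gamma_0=2^{6L}$,
$$a_k(I,\Gamma_0)\le CN^6,\qquad\mathcal E(I,\Gamma_0)\le4\Gamma_0. \tag{13}$$

Let $w,w'\in\mathcal O(\Gamma)$ and $J\subset\frac32I$, with $|J|\le|I|\le\tau_0/2$. Proposition 6, applied to $(w+w')/2$, gives
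$$\frac1{|J|}\int_Jw_k\int_Jw'_{\bar k}\le C\Gamma+C\sqrt{|J|/|I|}\;\mathcal E(I,\Gamma). \tag{14}$$

An upper bound on one component makes room for its partner.

**Lemma 8.** *For every $k$, some $w\in\mathcal O(\Gamma)$ satisfies $w_k\ge b:=\Gamma/(2a_{\bar k}(I,\Gamma))$ on $2I$.*

*Proof.* We first construct a pair that remains nonnegative and becomes exactly complementary when $b$ is subtracted from $w_k$ on $2I$.

If $w_k$ is $g_i+\gamma_i$ or $\gamma_i$, apply Lemma 1 with $g_i$ replaced on $2I$ by $g_i-b$ or $g_i+b$, respectively. If $w_k$ is a box slack, move the corresponding bound inward by $b$ on $2I$ and apply Lemma 1. The smaller box is nonempty. Indeed, raising $\gamma_i$ on $2I$ in a pair from $\mathcal O(0)$ shows that $a_{\bar k}\ge\Gamma/\Delta_i$, so $b\le\Delta_i/2$.

The resulting pair has gap $\Gamma'=b\int_{2I}w_{\bar k}$. Suppose that $\Gamma'>\Gamma$. Combining it, with weight $\Gamma/\Gamma'$, with a pair from $\mathcal O(0)$ gives an element of $\mathcal O(\Gamma)$ with $\int_{2I}w_{\bar k}\ge\Gamma/b=2a_{\bar k}$. This is impossible. ∎

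### 3.3 Reduction to finite dimension

For a small power of two $t_0$, let $\mathcal T_0(t_0)$ consist of the maximal dyadic intervals $I\subset[t_0,1-t_0]$ with
$$2|I|\le\min\{\tau_0,\operatorname{dist}(I,\{0,1\})\}.$$
A *mesh* $\mathcal T$ is a dyadic refinement of $\mathcal T_0(t_0)$ in which the lengths of adjacent cells differ by at most a factor of two.

Divide each cell into $K^7$ equal pieces, and regard $[0,t_0]$ and $[1-t_0,1]$ as two more pieces. Let $\mathcal V(\mathcal T)$ be the space of $\mathbb R^d$-valued functions that are polynomials of degree less than $L^2$ on every piece. We put $h=K^{-6}$ and $r_I=|I|/64$.

**Proposition 9.** *Let $t_0\le N^{-12}$ and $1/(2LN)\le\Gamma\le\Gamma_0$. Let $\mathcal T$ be a mesh with at most $K$ cells, each satisfying $|I|\ge2^{-L^{3/2}}$ and $\mathcal E(I,\Gamma)\le2K\Gamma$. Then for every $w^0\in\mathcal O(\Gamma)$ there is $w^1\in\mathcal O(C\Gamma)$ with $\mu^1\in\mathcal V(\mathcal T)$, $w^1\ge N^{-9}$ and*
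$$w^1\ge\tfrac1{16}\,\phi_{hr_I/2}*w^0\qquad\text{on every cell }I. \tag{15}$$

*Proof.* **Step 1: moving into the interior.** Average the at most $2dK$ pairs that Lemma 8 provides for all cells and indices. Let $w\in\mathcal O(\Gamma)$ be the midpoint of this average and $w^0$. Writing $a_k(I)=a_k(I,\Gamma)$, we obtain on every $2I$
$$w_k\ge\frac{\Gamma}{8dK\,a_{\bar k}(I)}\ge\max\Big\{\frac{c\,a_k(I)}{K^2|I|},\ N^{-8}\Big\}. \tag{16}$$

**Step 2: smoothing on one cell.** Let $\Phi$ be the fundamental solution of $q(D)$ that vanishes for $t<0$, and put $\beta_r=\vartheta(\cdot/r)\Phi$. Then $q(D)\beta_r=\delta-\kappa_r$, where $\delta$ is the Dirac measure and $\kappa_r$ is smooth. Since $|\Phi^{(j)}(t)|\le C_jt^{n_0-1-j}$ on $(0,1]$,
$$\|\beta_r\|_1\le Cr^{n_0},\qquad|\kappa_r^{(j)}|\le C_jr^{-1-j},\qquad|(\beta_r-\beta_{r/2})^{(j)}|\le C_jr^{n_0-1-j}.$$
Define the kernel
$$\Psi_r=\delta-q(D)\big[(\delta-\phi_{hr})*\beta_r\big]=\phi_{hr}+(\delta-\phi_{hr})*\kappa_r .$$
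It has integral $1$, and its second term is bounded by $Ch/r$. Hence $\Psi_{r_I}*(\xi,w)$ solves (4) on $\frac32I$ with the same offsets, and there
$$|\Psi_{r_I}*w_k-\phi_{hr_I}*w_k|\le Ch\,a_k(I)/|I|. \tag{17}$$

**Step 3: joining adjacent cells.** For cells of equal length, the smoothed trajectories agree. Otherwise let $I$ be the longer cell, say the left one, and let $r=r_I$. We have $\Psi_{r/2}-\Psi_r=q(D)\sum_\rho\Theta_\rho$, where $\rho$ runs through the powers of two in $[hr,r]$ and
$$\Theta_\rho=\begin{cases}(\delta-\phi_{hr})*(\beta_r-\beta_{r/2}),&\rho=r,\\ (\phi_{hr/2}-\phi_{hr})*(\beta_\rho-\beta_{\rho/2}),&hr<\rho<r,\\ (\phi_{hr/2}-\phi_{hr})*\beta_{hr},&\rho=hr.\end{cases}$$
In each case, the first factor has total mass zero and support in $[-hr,hr]$. So $\Theta_\rho$ is supported in $[-2\rho,2\rho]$ and satisfies
$$|\Theta_\rho^{(j)}|\le C_j(hr/\rho)\,\rho^{n_0-1-j}.$$

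Let $t_*$ be a regular point of $2I$ within distance $r$ of the common endpoint. For each $\rho$, take a basis $\mathcal I$ adapted to $(a(I),\rho)$. To $\Psi_r*(\xi,w)$, add
$$\sum_\rho(P^0_{\mathcal I},P_{\mathcal I})(D)\Big[\chi\Big(\frac{\cdot-t_*}\rho\Big)\,\big(\Theta_\rho*w_{\mathcal I}\big)\Big].$$
The result solves (4) by Lemma 3(b).

By Lemma 3(a), the term for $\rho$ vanishes to the left of $t_*-\rho$ and equals $q(D)\Theta_\rho*(\xi,w)$ to the right of $t_*+\rho$. In between, regularity of $t_*$ and Lemma 3(c) bound its $w_k$-component by $C(hr/\rho)a_k(I)/|I|$. The same bound holds there for $q(D)\Theta_\rho*w_k$. Thus the result differs from an abrupt change from $\Psi_r*w_k$ to $\Psi_{r/2}*w_k$ at $t_*$ by at most
$$C\,\frac{a_k(I)}{|I|}\sum_\rho\frac{hr}\rho\,\mathbf 1_{\{|t-t_*|\le\rho\}}.$$
Now average over all admissible $t_*$, which form a set of measure at least $r$. The error becomes at most $Ch\log(1/h)\,a_k(I)/|I|$.

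The transition zones of different endpoints are disjoint. We therefore obtain a smooth solution $(\tilde\xi,\tilde w)$ of (4) on $[t_0,1-t_0]$. By (16), (17) and $K^2h\log(1/h)\to0$,
$$\tfrac34\bar w\le\tilde w\le\tfrac54\bar w .$$
Here $\bar w(t)\ge N^{-8}$ is, for $t\in I$, a convex combination of the values $\phi_\rho*w(t)$ with $\rho\in\{hr_I/2,\,hr_I,\,2hr_I\}$.

**Step 4: polynomials and boundary conditions.** The derivative bounds on $\phi,\chi,\vartheta$, together with (13) and the lower bound on $|I|$, give
$$|\tilde\mu^{(j)}|\le2^{L^2}\big(C/(h|I|)\big)^jj!^2\qquad\text{on }I.$$
Each piece has length $h|I|/K$. Replacing $\tilde\mu$ on it by its Taylor polynomial of degree less than $L^2$ causes an error of at most $2^{L^2}(CL^2/K)^{L^2}\le N^{-12}$. On the two end pieces, let $v$ be the center of the box and let $\gamma=2N^3\mathbf 1$. This defines $\mu^1\in\mathcal V(\mathcal T)$, and its $v$-part lies in the box.

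Let $(\xi^1,w^1)$ be generated by $\mu^1$ under the exact boundary conditions. The values of $\tilde\xi$ at $t_0$ and $1-t_0$ are within $CN^2t_0$ of $\xi(0)$ and $\xi(1)$. Integrating $x$ forward and then $p$ backward gives $|w^1-\tilde w|\le CN^{-10}$ on the cells. Consequently $\frac12\bar w\le w^1\le2\bar w$, and the monotonicity of $\phi$ yields
$$\tfrac18\,\phi_{hr_I/2}*w\le w^1\le8\,\phi_{2hr_I}*w\qquad\text{on }I.$$
Since $w\ge w^0/2$, this proves (15). On the end pieces $w^1\ge\frac12$, so $w^1\ge N^{-9}$ everywhere.

The end pieces contribute at most $CN^5t_0\le\Gamma$ to the gap. By Proposition 6, a cell $I$ contributes at most $C\int_{2I}s^T\mu+C\sqrt h\,K\Gamma$. The intervals $2I$ have bounded overlap and $\sqrt h\,K^2\le1$. Hence the gap is at most $C\Gamma$. ∎

### 3.4 The algorithm

**Algorithm 1.** *Computation of a pair with gap at most $1/N$.*

1. Set $\Gamma\leftarrow\Gamma_0$, $t_0\leftarrow2^{-20L}$ and $\mathcal T\leftarrow\mathcal T_0(t_0)$.
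2. Set $\Gamma\leftarrow\Gamma/2$ and $\mathcal R\leftarrow\{w\in\mathcal O(L\Gamma):\mu\in\mathcal V(\mathcal T)\}$.
3. **If** $L\Gamma\le1/N$, **return** an element of $\mathcal R$.
4. Set $t_0\leftarrow2t_0$ and $\mathcal T\leftarrow\mathcal T_0(t_0)$.
5. **For each** untested cell $J$ of $\mathcal T$, compute the numbers $b_k(J)=\max_{w\in\mathcal R}\int_{3J}w_k$ up to a factor of two. **If** the computed values satisfy $b_kb_{\bar k}>K\Gamma|J|/L$ for some $k$, replace $J$ by its two untested halves.
6. **While** some cell is more than twice as long as a neighbor, bisect it. Then **go to** step 2.

As in [1], a time interval is bisected when the available bounds are inconclusive. Here, the bounds range over all nearly optimal pairs. Rebuilding the mesh in each round plays the role of coarsening in adaptive finite element methods [20].

**Theorem 10.** *There is an absolute constant $c_0$, and for every plant there are a constant $C$ and an algorithm, with the following property. The input consists of a rational $x_0$, a rational $\epsilon\in(0,\frac12]$ and an integer $N\ge C/\epsilon$, of total binary length $b$. After at most $Cb^{c_0n}$ bit operations, the algorithm either returns an $\epsilon$-optimal solution for $N$ samples or correctly reports that $V^*_\epsilon=\infty$.*

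*Proof.* Algorithm 1 has at most $8L$ rounds, so $t_0\le N^{-12}$ and $\Gamma\ge1/(2LN)$ throughout. We show by induction that, before each execution of step 2,

- (i) $\mathcal T$ is a mesh with at most $K$ cells,
- (ii) $\mathcal E(I,\Gamma)\le K\Gamma$ for every cell, and
- (iii) the least cell length has dropped by at most a factor $K^3$ per round.

Initially this holds by (13). By (iii), all cells have length at least $2^{-21L}K^{-24L}\ge2^{-L^{3/2}}$. So Proposition 9 applies after step 2, and the pairs $w^1$ it produces lie in $\mathcal R$.

The components of an element of $\mathcal R$ have integrals at most $N^7$, and those of $\mu$ are nonnegative polynomials on each piece. Markov's inequality for polynomials thus gives $w\le2^{L^2}$ on $\mathcal R$.

**Depth.** Let $\mathcal T'$ arise from the old mesh by dividing each cell into $K^3$ equal parts. Let $J\in\mathcal T'$ lie in the old cell $I$. Since $\mathcal E(I,L\Gamma)\le2L^2K\Gamma$, inequality (14) gives
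$$b_k(J)b_{\bar k}(J)/|J|\le CL\Gamma+CK^{-3/2}L^2K\Gamma\le CL\Gamma .$$
Hence step 5 never bisects a cell of $\mathcal T'$. Step 6 does not reduce the least length, so (iii) is preserved.

**Validity of the bounds.** Every tested $J$ is a union of cells of $\mathcal T'$, and $3J$ is covered by the old mesh. Adjacent cells of $\mathcal T'$ differ in length by at most a factor of two, so those meeting $2J$ have length at most $3|J|$. Every old cell $I$ meeting $2J$ therefore has $hr_I\le|J|/2$.

Integrate (15) over $I\cap3J$. For each point of $I\cap2J$, at least half of the kernel's mass stays in this set. Summing over $I$ gives
$$a_k(J,\Gamma)\le32\,b_k(J).$$
Thus every cell that passes the test has $\mathcal E(J,\Gamma)\le CK\Gamma/L$. If step 6 creates a smaller cell $J'\subset J$, then $2J'\subset\frac32J$, and (14) gives $\mathcal E(J',\Gamma)\le C\Gamma+CK\Gamma/L$. This proves (ii).

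**Number of cells.** Let $n_1=\lceil C_1L^{8n}\rceil+1$, which exceeds the bound of Theorem 7 for $\lambda=L^2$. Suppose that step 5 bisects $3n_1$ cells of the same length. Select $n_1$ of them whose intervals $3J$ do not overlap. For each, take two pairs attaining the numbers $b_k(J)$ and $b_{\bar k}(J)$ that caused the bisection. The average of these $2n_1$ pairs lies in $\mathcal R\subset\mathcal O(L\Gamma)$. For every selected cell, it satisfies
$$E(3J)\ge\frac{cK\Gamma}{L\,n_1^2}\ge cL^{4n-1}\Gamma>C_1L\Gamma .$$
This contradicts Theorem 7. There are fewer than $L^2$ possible lengths, so step 5 performs at most $3n_1L^2$ bisections.

A cell $J$ bisected in step 6 is adjacent to a previously bisected interval $J'$ with $|J'|\le|J|/2$, and then $3J'\subset3J$. By induction, $3J$ contains an interval bisected in step 5. Each bisection in step 5 thus accounts for at most $3L^2$ bisections in step 6. The new mesh has $O(L^{8n+4})$ cells, which proves (i).

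**Running time.** There are $O(KL)$ optimization problems over sets $\mathcal R$, each of dimension $O(K^8L^2)$. As coordinates we use the polynomial coefficients on the pieces, each rescaled to $[0,1]$. These are bounded by $2^{CL^2}$. Proposition 9 supplies a point that satisfies all defining inequalities of $\mathcal R$ with margin $N^{-9}$. So $\mathcal R$ contains a ball of radius $2^{-CL}$, and a point that nearly satisfies the inequalities is near $\mathcal R$.

Truncating the exponential series approximates $w$ by a rational piecewise polynomial, in time polynomial in the number of bits required. Real root isolation then finds a time at which some $w_k$ is negative, or confirms $w\ge0$ to that precision. The gap is a convex quadratic function whose coefficients are computed in the same way. This is a weak separation oracle, and Theorem 2 applies.

The values $b_k(J)$ are at least $N^{-9}|J|$, so small additive errors suffice in step 5. In step 3, tightening the inequalities by $N^{-10}$ yields a point of $\mathcal R$ itself. The total time is polynomial in $K$ and $b$, with an absolute exponent.

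**Recovering the input.** Let $(u,y)$ belong to the returned pair, and let $C_0$ bound $|V|$ on the box. Put
$$U=\int_0^1\mathbf 1^T\big(Hx+Fu-(1-\epsilon)\mathbf 1\big)_+\,dt .$$
Then $\max_{y'}\mathcal L(u,y')=V(u)+N^2U$, and (12) gives
$$\mathcal L(u,y)\le V(u)+N^2U\le\min\{\mathcal L(u,y),V_\epsilon^*\}+1/N .$$
An approximate evaluation certifies either $\mathcal L(u,y)>C_0+1$ or $\mathcal L(u,y)\le C_0+2$. In the first case $V_\epsilon^*=\infty$. In the second case $U\le C/N^2$, and we return $u$.

Let $u_N$ hold the mean of $u$ on each sampling interval, and let $x_N$ be the resulting state. Since $|\int_0^t(u_N-u)|\le C/N$, the state $x_N(t)$ is within $C/N$ of the mean of $x$ over the current sampling interval. Hence, for all $t$,
$$Hx_N(t)+Fu_N(t)\le(1-\epsilon+NU+C/N)\,\mathbf 1\le\mathbf 1 .$$
Jensen's inequality gives $V(u_N)\le V(u)+C/N\le V^*_\epsilon+\epsilon$. ∎

## 4 Examples

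The first example shows that adaptivity cannot be avoided, and the second that Theorem 7 needs condition (5). The third shows that terminal constraints are covered.

**Example 1.** Let $\dot x=u$ with $|x|\le1$, $|u|\le1$ and $V=\int(\frac12u^2+x)$. For $x_0=-1+a^2/2$ with $a\in[\frac12,1]$, put $u_a(t)=-(a-t)_+$. Integration by parts shows that every feasible input satisfies
$$V(u)-V(u_a)=\tfrac12\|u-u_a\|_2^2+\int_a^1(x+1)\,dt\ge\tfrac12\|u-u_a\|_2^2 .$$
Suppose that a linear space of dimension $k$ contains, for each such $x_0$, a feasible input within $\epsilon$ of the optimal cost.

With $\rho=1/(8k)$, there are $2k$ second differences $u_{a+\rho}-2u_a+u_{a-\rho}$ with non-overlapping supports. They are orthogonal, have squared norm $2\rho^3/3$, and lie within $4\sqrt{2\epsilon}$ of the space. At least one of them has squared distance at least $\rho^3/3$ from it. Hence $k\ge c\epsilon^{-1/3}$.

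So every linear parametrization chosen independently of $x_0$ needs a power of $1/\epsilon$ parameters. This includes fixed grids with holds of any order.

**Example 2.** The bouncing ball $\ddot s=\mu-1$ has $G(i\omega)=-\omega^{-2}$ and violates (5). Let $\mu$ consist of $k$ equally spaced rectangular pulses of mass $1/k$ and width $k^{-3}$. Let $s$ be the periodic solution that vanishes at their centers. Then $\int s\mu\le k^{-4}$ and $0\le w\le k^2$, while each of the $k$ periods has $E\ge ck^{-3}$. The conclusion of Theorem 7 fails for large $k$.

**Example 3.** A terminal constraint $e^Tx(1)\le1$ is equivalent, under (2), to
$$e^Tx(t)-\kappa(1-t)\le1\qquad\text{for all }t\in[0,1],$$
where $\kappa=\max_{\mathcal Z}|e^T(Ax+Bu)|$. The same holds with any margin. Two additional states generate the function $1-t$, so this constraint has the form (2).

Theorem 10 therefore covers model predictive control problems with a polytopic terminal set. With $V=0$, it decides up to a margin $\epsilon$ whether a given state can be steered into such a set without violating the constraints, in time polynomial in $\log(1/\epsilon)$.

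## 5 Conclusion

For a fixed plant and horizon, constrained linear-quadratic optimal control in continuous time can be solved in time polynomial in the number of digits of accuracy. The constraints hold rigorously between the sampling instants, and fast sampling costs only a polylogarithmic factor. The reason is that nearly optimal primal-dual pairs have few significant switches (Theorem 7), with no assumption of controllability, strict convexity or independent active constraints.

The result is a complexity bound. We have not optimized the exponent, the constant may grow very quickly with the size of the plant, and Algorithm 1 has not been implemented. We do not know whether the exponent has to grow with $n$.
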